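# Count, Filter, Merge: Sharp Adaptivity for Pairwise Comparison Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the comparison probabilities among $n$ items under strong stochastic transitivity, when all but an unknown number $m$ of the items are tied. Shah, Balakrishnan and Wainwright gave a polynomial-time estimator with squared error $O(m\sqrt n\log^8 n)$. We give one with risk $O(m\log n+n\log(1+m^2/n)+m^{5/4}\log^{3/4}n)$. Under the planted clique conjecture, this is optimal up to a constant for $m\le\sqrt n$, and up to one logarithm for $m\le n^{4/5}$. We also determine the exact order of the best adaptivity index: it is $1$ without computational constraints and, under the same conjecture, $\sqrt n/\log n$ in polynomial time. Finally, we show that subexponential time lowers the index by a power of $n$.

## 1 Introduction

Predicting the outcome of a comparison between two items is a basic task in ranking. The strong stochastic transitivity (SST) model assumes only that a better item is at least as likely to beat any given opponent. With one comparison per pair, the minimax squared Frobenius error in this model is $n$ up to logarithmic factors [SBGW17].

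The problem becomes easier when all but $m$ items are tied. Shah, Balakrishnan and Wainwright [SBW16] measured the ability to exploit ties by an adaptivity index, which compares an estimator with an oracle that knows the sizes of the tied groups. They placed the oracle risk between $m$ and $m\log^2n$, and obtained the index $O(\log^3n)$ by regularized least squares. Their polynomial-time CRL estimator has error $O(m\sqrt n\log^8n)$ and index $O(\sqrt n\log^8n)$. They also proved a planted clique lower bound of order $\sqrt n/\log^3n$ on the index, using instances with $m$ close to $\sqrt n$.

Most later work concerns the worst case. In sampling models that allow repeated comparisons, the polynomial-time error was reduced to about $n^{5/4}$ by Mao, Pananjady and Wainwright [MPW20], and to about $n^{7/6}$ by Liu and Moitra [LM20] and by Pilliat, Carpentier and Verzelen [PCV23]; see the survey [CV25]. Pananjady and Samworth [PS22] developed the theory of adaptation for Gaussian tensors and found the exponent of the polynomial-time index there. These works leave open the exact order of the index, and whether the error $m\sqrt n$ is necessary away from $m=\sqrt n$.

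Our contributions are as follows.

- The oracle risk has order $m\log(en/m)$, and a single estimator attains it for every $m$.
- A polynomial-time "Count–Filter–Merge" (CFM) estimator improves the bound $m\sqrt n$ by a power of $n$ whenever $m=n^a$ with $a\ne1/2$. At $m=n^{2/3}$, for example, the earlier adaptive and worst-case bounds both give $n^{7/6}$, while CFM has risk $O(n\log n)$.
- CFM has index $O(\sqrt n/\log n)$, and the planted clique conjecture gives a matching lower bound.
- Running time $n^{O(t)}$ lowers the index by a further factor $\sqrt{t/\log t}$, for $t$ up to $\sqrt n/\log^3n$.

Section 2 sets up the problem, Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Background and problem setting

We use the framework of [SBW16].

### 2.1 Estimation from pairwise comparisons

The unknown matrix $M^*\in[0,1]^{n\times n}$ satisfies $M^*_{ij}+M^*_{ji}=1$. We observe independent $Y_{ij}\sim\mathrm{Bernoulli}(M^*_{ij})$ for $i<j$, and set $Y_{ji}=1-Y_{ij}$ and $Y_{ii}=1/2$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The risk of an estimator is $\mathbb E\|\widehat M-M^*\|^2$.

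Such a matrix $M$ is *SST* if its rows $M_i$ are totally ordered entrywise. It is *sorted* if $M_1\ge\dots\ge M_n$, in which case every row is nondecreasing. Principal submatrices of SST matrices are SST. Estimators need not return SST matrices.

### 2.2 Indifference sets

An indifference set is a set of items with identical rows. Let $\mathbb C(s,\mathbf k)$ consist of the SST matrices whose items can be partitioned into indifference sets of sizes $\mathbf k=(k_1,\dots,k_s)$, and let $k_{\max}=\max_ik_i$.

For $1\le m<n$, let $\mathbb C_m$ consist of the SST matrices with at least $n-m$ identical rows. These classes increase with $m$, and $\mathbb C_m=\mathbb C(m+1,(n-m,1,\dots,1))$. We write
$$\rho_m=m\log(en/m),\qquad 1\le m\le n,$$
which increases from $\log(en)$ to $n$.

### 2.3 The oracle risk and the adaptivity index

These two quantities are
$$\mathcal R_n(s,\mathbf k)=\inf_{\widetilde M}\sup_{M^*\in\mathbb C(s,\mathbf k)}\mathbb E\|\widetilde M-M^*\|^2,\qquad
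\alpha_n(\widehat M)=\max_{s,\mathbf k:\,k_{\max}<n}\frac{\sup_{M^*\in\mathbb C(s,\mathbf k)}\mathbb E\|\widehat M-M^*\|^2}{\mathcal R_n(s,\mathbf k)}.$$
The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 Main results

We first settle the statistical problem, and then impose computational constraints.

### 3.1 Risk of the oracle estimator

**Proposition 1.** *For every $(s,\mathbf k)$ with $m=n-k_{\max}\ge1$,*
$$c\rho_m\le\mathcal R_n(s,\mathbf k)\le C\rho_m.$$

Thus the sizes of the smaller indifference sets affect the oracle risk only by a constant factor.

### 3.2 Fundamental limits on adaptivity

Section 4.3 constructs finite sets $\mathcal N_m$ that approximate $\mathbb C_m$. For a large universal constant $\lambda$, let $\widehat M_{\rm NET}$ minimize $\|Y-M\|^2+\lambda\rho_m$ over $1\le m<n$ and $M\in\mathcal N_m$.

**Theorem 1.** *For every matrix $M^*$ of comparison probabilities,*
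$$\mathbb E\|\widehat M_{\rm NET}-M^*\|^2\le C\min_{1\le m<n}\Big\{\min_{M\in\mathbb C_m}\|M-M^*\|^2+\rho_m\Big\}.\tag{1}$$
*Consequently, $\alpha_n(\widehat M_{\rm NET})\le C$.*

This removes the factor $\log^3n$ from the index in [SBW16, Theorem 1], and it also covers approximate ties.

### 3.3 Adaptivity of the CFM estimator

CFM selects a set of items that may be untied, and applies a *base estimator* to them. The base estimator can be any procedure with entries in $[0,1]$ whose risk on every $N\times N$ SST matrix is at most $r(N)$, where $r$ is nondecreasing.

Give each item an independent uniform color in $\{1,2,3\}$. For each color, let $G$ be the items of that color and $U=[n]\setminus G$. Put $y_i=(Y_{ij})_{j\in G}$ and $\eta=2\sqrt{n\log n}$. Estimate the $U\times U$ submatrix in three steps.

**Step 1 (Count).** Compute the counts $\langle y_i,\mathbf 1\rangle$ for $i\in U$. Let $S_1$ contain the items whose count is more than $2\eta$ from the median count.

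**Step 2 (Filter).** For $V\subseteq U$, $H\subseteq G$ and $z\in[0,1]^U$, define
$$\Phi_{V,H}(z)=\max_{\|v\|\le1,\ \mathrm{supp}(v)\subseteq H}\ \sum_{\{i,i'\}\subseteq V}(1-z_i-z_{i'})_+\langle y_i-y_{i'},v\rangle^2.$$
With $\tau_p=600p\rho_p$ and the one-element list $\mathcal L=\{(U,G,n)\}$, minimize
$$\sum_{i\in U}z_i+\sum_{(V,H,p)\in\mathcal L}\big(\Phi_{V,H}(z)-\tau_p\big)_+\tag{2}$$
over $[0,1]^U$ to within an additive error of $1$. Let $S_2=\{i:z_i>1/4\}$.

**Step 3 (Merge).** Set $S=S_1\cup S_2$ and $R=U\setminus S$. If $|R|<n/4$, reset $S=U$ and $R=\emptyset$. On $S\times S$, use the base estimator. On $R\times R$, use $1/2$. For $i\in S$ and $j\in R$, use $|R|^{-1}\sum_{l\in R}Y_{il}$ at $(i,j)$, and one minus this value at $(j,i)$.

The final estimate $\widehat M_{\rm CFM}$ takes entry $(i,j)$ from the smallest color carried by neither item. The objective (2) is convex with a polynomial Lipschitz constant, and a top eigenvector gives a subgradient. Projected subgradient descent therefore carries out Step 2 in polynomial time.

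**Theorem 2.** *(a) For every $1\le m<n$ and $M^*\in\mathbb C_m$,*
$$\mathbb E\|\widehat M_{\rm CFM}-M^*\|^2\le C\Big\{m\log n+n\log\Big(1+\frac{m^2}n\Big)\Big\}+3r(\min\{100m,n\}).\tag{3}$$
*(b) There is a polynomial-time base estimator for which*
$$\mathbb E\|\widehat M_{\rm CFM}-M^*\|^2\le C\Big\{m\log n+n\log\Big(1+\frac{m^2}n\Big)+m^{5/4}\log^{3/4}n\Big\}.\tag{4}$$
*With this choice, $\alpha_n(\widehat M_{\rm CFM})\le C\sqrt n/\log n$.*

The reason for the gain is that an untied item is accompanied by all the more extreme ones. Among the items that survive the filter, the $a$-th best is therefore within squared distance $O(n/a+\log n)$ of the tied row. Summing over $a$ replaces $m\sqrt n$ by a harmonic series.

Step 2 borrows the spectral removal of outliers from robust mean estimation [DKK+16, LRV16]. Spectral steps for ranking appear in [LM20, PCV23], and a related property of isotonic matrices is [CV25, Lemma 2.1]. The base estimator in part (b) adapts the two-dimensional sorting of [MPW20] to one comparison per pair; the exponent $5/4$ is theirs.

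Part (a) also transfers the bound known for Poisson sampling. Suppose each ordered pair is observed a $\mathrm{Poisson}(1)$ number of times. Then [PCV23, Corollary 2.5] provides a polynomial-time estimator with risk at most $CN^{7/6}\log^C(eN)$ on $N$ items. Form $Y$ from the first observation of each pair $i<j$, using a fair coin if there is none. This only shrinks $M^*-\frac12\mathbf 1\mathbf 1^T$ by the factor $1-1/e$. The base estimator may use all observations within $S$, since they are independent of Steps 1 and 2. In that model, the last term of (4) thus becomes $m^{7/6}\log^Cn$.

### 3.4 A lower bound for polynomial-time algorithms

We use the planted clique conjecture in the following form. For every sequence $\kappa_n=o(\sqrt n)$, no randomized polynomial-time test, given $\kappa_n$, distinguishes $G(n,1/2)$ from the same graph with a uniformly planted $\kappa_n$-clique with both error probabilities tending to zero along a subsequence.

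**Theorem 3.** *Assume this conjecture. For every polynomial-time estimator $\widehat M$ there is a constant $c_{\widehat M}>0$ such that, for all large $n$ and all $1\le m<n$,*
$$\sup_{M^*\in\mathbb C_m}\mathbb E\|\widehat M-M^*\|^2\ge c_{\widehat M}\big(\rho_m+\min\{m^2,n\}\big),
\qquad\text{and}\qquad\alpha_n(\widehat M)\ge c_{\widehat M}\frac{\sqrt n}{\log n}.$$

The reduction is a refinement of the one in [SBW16]. Theorems 2 and 3 close the gap of $\log^{11}n$ left there for the index. They also give the following orders for the risk over $\mathbb C_m$.

| Range | Oracle | Polynomial-time lower bound | CFM upper bound |
|---|---|---|---|
| $m\le\sqrt n$ | $m\log n$ | $m\log n+m^2$ | $m\log n+m^2$ |
| $\sqrt n\le m\le n^{4/5}$ | $m\log n$ | $n$ | $n\log(1+m^2/n)$ |

A worst-case term like the last one in (3) is unavoidable as well. Any SST problem on $m$ items embeds in $\mathbb C_m$ by adding $n-m$ tied items that always lose to the original ones.

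### 3.5 Trading time for adaptivity

The dependence of $c_{\widehat M}$ on the estimator cannot be removed. To see this, we enlarge the list in (2).

Fix integers $t\le p\le n/8$. Given disjoint *seeds* $A^+,A^-\subseteq U$ of size $t$, put
$$v=\frac1t\Big(\sum_{i\in A^+}y_i-\sum_{i\in A^-}y_i\Big).\tag{5}$$
Sort $U$ once by $\langle y_i,v\rangle$ and once by $\langle y_i,\mathbf 1\rangle$. The resulting *$p$-shortlist* consists of the seeds and the first $p$ and last $p$ items of each order. It has at most $6p$ items. Shortlists of $G$ are defined by exchanging $U$ and $G$.

Let $\widehat M_t$ be the estimator of Theorem 2(b), after adding to $\mathcal L$ every $(V,H,p)$ in which $t\le p\le n/8$ and $V,H$ are $p$-shortlists of $U,G$. It runs in time $n^{O(t)}$.

**Theorem 4.** *For every integer $2\le t\le\sqrt n/\log^3n$,*
$$\alpha_n(\widehat M_t)\le C\sqrt{\frac{\log t}t}\cdot\frac{\sqrt n}{\log n}.$$

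For every fixed $\varepsilon>0$, some polynomial-time estimator therefore has index at most $\varepsilon\sqrt n/\log n$ for large $n$, whereas Theorem 3 excludes $o(\sqrt n/\log n)$. For $0<a<1/2$, time $\exp(O(n^a\log n))$ gives index $O(n^{(1-a)/2})$. The idea of enumerating seeds comes from planted clique [AKS98] and sparse PCA [DKWB19].

## 4 Proofs

We assume that $n$ exceeds a universal constant. Smaller $n$ are covered by adjusting constants, since the oracle risks are positive. Let $W=Y-M^*$. Its entries above the diagonal are independent and centered, and each lies in an interval of length one. Since $W$ is skew-symmetric, Hoeffding's lemma gives
$$\mathbb E\exp\langle W,A\rangle\le\exp(\|A\|^2/4)\quad\text{for every fixed matrix }A.\tag{6}$$
For a permutation $\pi$, write $T^\pi_{ij}=T_{\pi(i)\pi(j)}$. Every sorted $T$ satisfies
$$\sum_i\|T_{\pi(i)}-T_{\pi'(i)}\|^2\le\|T^\pi-T^{\pi'}\|^2\le4\sum_i\|T_{\pi(i)}-T_{\pi'(i)}\|^2.\tag{7}$$
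The first inequality holds because sorting two vectors does not increase their distance. For the second, change the rows and then the columns, and use $T_{ij}=1-T_{ji}$.

### 4.1 Two approximation lemmas

Let $L\in[N,2N)$ be a power of two. A *dyadic partition* is obtained from $[L]^2$ by repeatedly splitting a square into four, and is then restricted to $[N]^2$. We count its cells before the restriction. Recording one bit per node of the splitting tree shows that at most $4^d$ dyadic partitions have at most $d$ cells.

**Lemma 1.** *There is a universal $C_1$ such that, for $0<u\le N$, every sorted $N\times N$ matrix is within squared distance $C_1Nu$ of a matrix that is constant on the cells of a dyadic partition with at most $C_1N/u$ cells.*

**Lemma 2.** *There is a finite set $\mathcal A_N$ such that every $N\times N$ SST matrix is within distance $4\sqrt N$ of $\mathcal A_N$, and*
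$$\sum_{B\in\mathcal A_N}e^{-\|B-A\|^2/16}\le e^{CN}\quad\text{for every }A\in\mathbb R^{N\times N}.$$

These lemmas replace the entropy bound of [GW07] used in [SBW16], which carries logarithmic factors. Lemma 1 is in the spirit of adaptive approximation of functions of bounded variation [CDPX99, CDDD03]. Selection among locally small nets follows the approach of [Bir06].

#### 4.1.1 Proof of Lemma 1

Extend the matrix to $[L]^2$ by repeating its last row and column, and reverse the order of the rows. Extend it to $\mathbb Z^2$ by clamping the indices. This gives $f:\mathbb Z^2\to[0,1]$, nondecreasing in both coordinates.

For a dyadic square $Q$ of side $\ell(Q)$, let $\mu(Q)=\ell(Q)(\max_Qf-\min_Qf)$, and let $Q^*$ be the concentric square of side $3\ell(Q)$. Call $Q$ *heavy* if $\mu(Q)>u$, and let $F(u)$ count the heavy squares.

Put $g(x)=f(x+(1,1))-f(x)\ge0$. Its sum along any diagonal is at most one, so its sum over $([L]^2)^*$ is at most $6L$. Suppose $Q$ has side $\ell$ and smallest point $(a,b)$. For $0\le j<\ell$, the diagonal path of $2\ell$ steps from $(a-j,b)$ starts at a value at most $\min_Qf$ and ends at a value at least $\max_Qf$. These paths are disjoint, and each step starts in $Q^*$. Hence $\sum_{x\in Q^*}g(x)\ge\mu(Q)$.

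Call a heavy square $Q$ *bad* if $Q^*$ meets $Q'^*$ for some heavy $Q'$ with $\ell(Q')\le\ell(Q)/64$, and *good* otherwise. The good squares whose enlargements contain a given point have at most six sizes, with at most nine squares of each size. So there are at most $54\cdot6L/u$ good squares.

If $Q$ is bad, let $\widetilde Q$ be the ancestor of $Q'$ with side $\ell(Q)$. Then $\mu(\widetilde Q)>64u$, and $\widetilde Q^*$ meets $Q^*$. Each $\widetilde Q$ arises from at most $25$ squares $Q$. Therefore, for all $u>0$,
$$F(u)\le324L/u+25F(64u).$$
Since $F(u)=0$ for $u\ge L$ and $25<64$, iteration gives $F(u)\le CL/u$.

The parent of a heavy square is heavy, and unit squares are not heavy. Splitting all heavy squares thus leaves $1+3F(u)\le C_1N/u$ cells. Replacing $f$ by its mean on a cell $Q$ costs at most $\mu(Q)^2\le u^2$. ∎

#### 4.1.2 Proof of Lemma 2

Let $h(\epsilon)$ be the logarithm of the $\epsilon$-covering number of the sorted matrices. It vanishes for $\epsilon\ge N$. For $\epsilon<N$, apply Lemma 1 with $u=\epsilon^2/(4C_1N)$. Each sorted matrix is within $\epsilon/2$ of one of $e^{CN^2/\epsilon^2}$ subspaces of dimension at most $CN^2/\epsilon^2$.

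The intersection of a $d$-dimensional subspace with a ball of radius $5\epsilon/2$ is covered by $11^d$ balls of radius $\epsilon/2$. Refining each ball of a $2\epsilon$-cover in this way gives $h(\epsilon)\le h(2\epsilon)+CN^2/\epsilon^2$. Summing, $h(\sqrt N)\le CN$. So the sorted matrices have a $2\sqrt N$-net $\mathcal T$ consisting of at most $e^{CN}$ sorted matrices.

Fix $T\in\mathcal T$. Set $a_1=1$, and let $a_{q+1}$ be the first index after $a_q$ with $\|T_{a_{q+1}}-T_{a_q}\|>1$, as long as one exists. Give index $a$ the label $\chi(a)=\max\{q:a_q\le a\}$. Because the rows decrease,
$$\|T_a-T_c\|^2\ge\|T_a-T_b\|^2+\|T_b-T_c\|^2\quad\text{for }a\le b\le c.$$
Hence rows with equal labels are within distance one, and in general $\|T_a-T_b\|^2\ge|\chi(a)-\chi(b)|-1$.

Let $\mathcal O_T$ contain one matrix $T^\pi$ for each possible vector $\chi\circ\pi$, and put $\mathcal A_N=\bigcup_{T\in\mathcal T}\mathcal O_T$. By (7), every $T^\pi$ is within $2\sqrt N$ of $\mathcal O_T$. This proves the approximation claim.

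Given $A$, let $B_0$ be its nearest point in $\mathcal O_T$. Every $B\in\mathcal O_T$ satisfies $\|B-A\|\ge\|B-B_0\|/2$. Index $B$ by the difference $x$ between its label vector and that of $B_0$. The lower bound in (7) gives
$$\sum_{B\in\mathcal O_T}e^{-\|B-A\|^2/16}\le\sum_{x\in\mathbb Z^N}\prod_{i=1}^Ne^{-(|x_i|-1)/64}\le C^N.$$
Summing over $T$ finishes the proof. ∎

### 4.2 Proof of Proposition 1

The upper bound follows from (1), whose proof below does not use the proposition.

For the lower bound, we first find a union of parts of size $u\le n/2$ with $\rho_u\ge\rho_m/3$. If $k_{\max}\ge n/2$, take $u=m$. Otherwise add parts in decreasing order of size until the total first reaches $n/3$. The total is at most $2n/3$, so this union or its complement has size $u\in[n/3,n/2]$. Then $\rho_u\ge n/3\ge\rho_m/3$.

Let $q=\lfloor n/u\rfloor\ge2$. A Hamming ball of radius $u/8$ in $[q]^u$ has at most $(8eq)^{u/8}\le q^{3u/4}$ points. So there are at least $q^{u/4}$ words at mutual distance greater than $u/8$. Each word selects a set $A$ with one item from each of $u$ disjoint groups of size $q$. Define
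$$M^A_{ij}=\tfrac12+\delta(\mathbf 1_A(i)-\mathbf 1_A(j)),\qquad\delta^2=\frac{\log q}{64n}.$$
These matrices lie in $\mathbb C(s,\mathbf k)$, and distinct ones satisfy
$$\|M^A-M^{A'}\|^2=2n\delta^2|A\triangle A'|\ge u\log q/128.$$
The Kullback–Leibler divergence from each observation law to that of the all-half matrix is at most $4\delta^2un=u\log q/16$. This is at most a quarter of the logarithm of the number of words. Since $u\log q\ge c\rho_u\ge c\log n$, Fano's inequality gives risk at least $c\rho_u$. ∎

### 4.3 Proof of Theorem 1

A member of $\mathcal N_m$ is specified by a set $\Sigma$ of $m$ items, a matrix from $\mathcal A_m$ on $\Sigma\times\Sigma$, and numbers $\theta_i\in[0,1]\cap(n-m)^{-1/2}\mathbb Z$ for $i\in\Sigma$. For $i\in\Sigma$ and $j\notin\Sigma$, its entries are $M_{ij}=\theta_i=1-M_{ji}$. The remaining entries equal $1/2$. By Lemma 2, every member of $\mathbb C_m$ is within squared distance $18m$ of $\mathcal N_m$.

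If $\bar\theta_i$ is the mean of $M^*_{ij}$ over $j\notin\Sigma$, then $\sum_{j\notin\Sigma}(\theta_i-M^*_{ij})^2\ge(n-m)(\theta_i-\bar\theta_i)^2$. The sum of $e^{-(n-m)(\theta_i-\bar\theta_i)^2/16}$ over the grid is at most $C$. With Lemma 2, this gives
$$\sum_{M\in\mathcal N_m}e^{-\|M-M^*\|^2/16}\le\binom nme^{Cm}\le e^{C_2\rho_m}.$$
Take $\lambda=4(C_2+1)$ and define
$$Z=\max_{m,\ M\in\mathcal N_m}\Big\{2\langle W,M-M^*\rangle-\tfrac12\|M-M^*\|^2-\lambda\rho_m\Big\}.$$
By (6),
$$\mathbb Ee^{Z/4}\le\sum_me^{-\lambda\rho_m/4}\sum_{M\in\mathcal N_m}e^{-\|M-M^*\|^2/16}\le\sum_{m\ge1}e^{-m}<1,$$
so $\mathbb EZ\le0$. For any fixed $M\in\mathcal N_m$, the definition of the estimator implies
$$\tfrac12\|\widehat M_{\rm NET}-M^*\|^2\le Z+\|M-M^*\|^2-2\langle W,M-M^*\rangle+\lambda\rho_m.$$
Taking expectations and using the approximation property proves (1). The lower bound of Proposition 1 then bounds the index. ∎

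### 4.4 Proof of Theorem 2

For later use, we allow any list $\mathcal L$ that contains $(U,G,n)$, depends only on the colors and $Y_{U\times G}$, and consists of triples with $p\le n$ and $|V|,|H|\le6p$.

Write $M=M^*$. Fix $n-m$ items with identical rows and call them *tied*. Let $\Sigma$ be the other $m$ items, and let $o$ be a tied item. Put
$$D_i=M_i-M_o,\qquad\beta_i=M_{io}-\tfrac12,\qquad\|x\|_H^2=\sum_{j\in H}x_j^2.$$
Each $D_i$ has constant sign, and $D_i=0$ for $i\notin\Sigma$. Moreover, $D_{ij}=\beta_i$ for every tied $j$.

Fix one color. Let $\mathcal E$ be the event on which the following hold.

- **(E1)** $n/4\le|G|\le n/2$, and $\|M_i-M_{i'}\|^2\le6\|M_i-M_{i'}\|_G^2+144\log n$ for all $i,i'$.
- **(E2)** Every row sum and column sum of $W_{U\times G}$ has absolute value at most $\eta$.
- **(E3)** $\|W_{V\times H}\|_{\rm op}^2\le100\rho_p$ for all $p\in[n]$, $V\subseteq U$ and $H\subseteq G$ with $|V|,|H|\le6p$.

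**Lemma 3.** *Condition (E1) fails with probability at most $n^{-3}$. Given any coloring, (E2) or (E3) fails with probability at most $n^{-3}$.*

**Lemma 4.** *The following hold on $\mathcal E$.*

*(a) Let $(V,H,p)\in\mathcal L$ with $p\ge m$, and let $M_i\ge M_{i'}$. Suppose at least $a>0$ items of $V\cap R$ have rows $\ge M_i$, and at least $b>0$ have rows $\le M_{i'}$. Then*
$$\|M_i-M_{i'}\|_H^2\le9\tau_p/(ab).$$

*(b) If $m\le n/100$, then $|S|\le9m$. Every $i\in R$ satisfies $n\beta_i^2\le C\log n$ and $\|D_i\|_G^2\le m+C\log n$.*

**Lemma 5.** *Some polynomial-time base estimator has $r(N)=CN^{5/4}\log^{3/4}(eN)$.*

We deduce the theorem before proving these lemmas. Let $\Gamma=\min_x\sum_{i\in R}\|M_i-x\|^2$. Let $A=M_{U\times U}$, and let $P$ be the orthogonal projection that averages the coordinates in $R$ and fixes those in $S$. Since $A^T=\mathbf 1\mathbf 1^T-A$ and $P\mathbf 1=\mathbf 1$,
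$$\|A-PAP\|\le\|A-PA\|+\|A-AP\|=2\|A-PA\|\le2\sqrt\Gamma.$$

Condition on the colors and $Y_{U\times G}$. This fixes $S$ and leaves the law of $Y_{U\times U}$ unchanged. Outside $S\times S$, the estimate has mean $PAP$ and total variance at most $|S|/2$. On $\mathcal E$ we have $|S|\le\min\{100m,n\}$, and the loss never exceeds $n^2$. The risk on $U\times U$ is therefore at most
$$4\,\mathbb E[\Gamma\mathbf 1_{\mathcal E}]+50m+r(\min\{100m,n\})+1.\tag{8}$$
The total risk is at most the sum of these bounds over the three colors.

We now bound $\Gamma$ on $\mathcal E$. We use that, for $x>0$,
$$\sum_{a=1}^m\min\Big\{m,\frac xa\Big\}\le\int_0^m\frac{2mx}{x+my}\,dy=2x\log\Big(1+\frac{m^2}x\Big)\le2m\sqrt x.\tag{9}$$

*Case 1: $m\le n/100$.* By (E1),
$$\Gamma\le6\sum_{i\in R}\|D_i\|_G^2+144m\log n.\tag{10}$$
The set $R$ contains at least $n/2-10m\ge n/4$ tied items. List the items of $R\cap\Sigma$ with $D_i\ge0$ from best to worst. Lemma 4, applied with $(U,G,n)$, shows that the $a$-th satisfies
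$$\|D_i\|_G^2\le C\min\{m,n/a\}+C\log n.$$
The same holds for those with $D_i\le0$, listed from worst to best. By (9) and (10), $\Gamma\le Cm\log n+Cn\log(1+m^2/n)$.

*Case 2: $m>n/100$.* Either $R$ is empty and $\Gamma=0$, or $|R|\ge n/4$. In the latter case, let $i_0$ be a median item of $R$ in the true order. By Lemma 4(a) with $b=n/8$, the $a$-th most extreme item on either side of $i_0$ satisfies $\|M_i-M_{i_0}\|_G^2\le Cn/a$. By (E1), $\Gamma\le Cn\log n\le Cm\log n$.

This proves (3), and Lemma 5 gives (4). For $m\le n^{3/4}$, the bound (4) is at most $Cm\sqrt n$, while $\rho_m\ge\frac14m\log n$. For $m>n^{3/4}$, it is at most $Cmn^{1/4}\log n$, while $\rho_m\ge m$. Proposition 1 now gives the bound on the index. ∎

#### 4.4.1 Proof of Lemma 3

The bounds on $|G|$ fail with probability at most $e^{-cn}$. Let $x=\|M_i-M_{i'}\|^2$; we may assume $x>144\log n$. The variable $\|M_i-M_{i'}\|_G^2$ is a sum of independent terms in $[0,1]$ with mean $x/3$. By Chernoff's bound, it is below $x/6$ with probability at most $e^{-x/24}\le n^{-6}$. A union bound gives (E1).

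Given the coloring, the entries of $W_{U\times G}$ are independent. Each inequality in (E2) fails with probability at most $2n^{-8}$. For (E3), Hoeffding's inequality on $1/4$-nets of the two unit spheres gives
$$\mathbb P(\|W_{V\times H}\|_{\rm op}>2x)\le9^{12p}e^{-2x^2}.$$
There are at most $e^{12\rho_p}$ pairs $(V,H)$. With $x^2=25\rho_p$, the failure probability for each $p$ is at most $e^{-11\rho_p}\le n^{-11}$. ∎

#### 4.4.2 Proof of Lemma 4

Put $w_i=(W_{ij})_{j\in G}$. For $(V,H,p)\in\mathcal L$ and a unit vector $v$ supported on $H$, (E3) gives
$$\sum_{\{l,l'\}\subseteq V}\langle w_l-w_{l'},v\rangle^2\le|V|\,\|W_{V\times H}\|_{\rm op}^2\le\tau_p.\tag{11}$$
At $z=\mathbf 1_{\Sigma\cap U}$, only tied pairs contribute to $\Phi_{V,H}$, and for them $y_l-y_{l'}=w_l-w_{l'}$. So the objective (2) is at most $m$ there, and at most $m+1$ at the computed point. It follows that $|S_2|\le4(m+1)\le8m$, and that $\Phi_{V,H}(z)\le2\tau_p$ whenever $p\ge m$.

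(a) Pairs in $R$ have weight at least $1/2$. Hence the sum of $\langle y_l-y_{l'},v\rangle^2$ over pairs in $V\cap R$ is at most $4\tau_p$. With (11) and the triangle inequality,
$$\sum_{\{l,l'\}\subseteq V\cap R}\langle M_l-M_{l'},v\rangle^2\le9\tau_p.$$
We may assume $\|M_i-M_{i'}\|_H>0$. Take $v\ge0$ to be the normalized restriction of $M_i-M_{i'}$ to $H$. At least $ab$ distinct pairs satisfy $M_l-M_{l'}\ge M_i-M_{i'}$, and each contributes at least $\|M_i-M_{i'}\|_H^2$.

(b) Tied items form a strict majority of $U$, and their counts are within $\eta$ of a common mean. So is the median count. Thus $S_1\subseteq\Sigma$ and $|S_1\cup S_2|\le9m$, and no reset occurs in Step 3.

For $i\in R$, (E2) and the definition of $S_1$ give $\sum_{j\in G}|D_{ij}|\le4\eta$. Since $G$ contains at least $n/5$ tied items, $|\beta_i|\le20\eta/n$. Finally, $\|D_i\|_G^2\le m+n\beta_i^2$. ∎

#### 4.4.3 Proof of Lemma 5

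We may assume $N$ is large. Put $b=\lceil\sqrt{N\log N}\rceil$, and divide $[N-2]$ into consecutive intervals $J_1,\dots,J_K$ with sizes in $[b,2b]$.

*The estimator.* For each pair $\{i,i'\}$, rank the other items by their wins against one another. Let $B_q$ be the items in positions $J_q$, and let $B_0=[N]\setminus\{i,i'\}$. Draw an arc $i\to i'$ if
$$\sum_{j\in B_q}(Y_{ij}-Y_{i'j})>3\sqrt{|B_q|\log N}\quad\text{for some }0\le q\le K.$$
Let $\pi(i)$ be the position of $i$ in a topological order, or in an arbitrary order if there is a cycle. Reorder $Y$ by $\pi$. Compute its least squares fit among matrices constant on a dyadic partition with at most $C_1N$ cells. Undo the reordering, and clip to $[0,1]$. Dynamic programming over squares and numbers of cells computes the fit in polynomial time, as in [Don97].

*Error of the order.* For the analysis, label the items so that $M$ is sorted, with row sums $\sigma_1\ge\dots\ge\sigma_N$. The blocks for $\{i,i'\}$ are independent of the comparisons involving $i$ or $i'$. By Hoeffding's inequality, the following hold with probability at least $1-N^{-3}$:

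- every tested sum is within $3\sqrt{|B_q|\log N}$ of its conditional mean;
- every win count used for item $j$ is within $3b$ of $\sigma_j$.

Work on this event. Every arc $i\to i'$ has $i<i'$, so there is no cycle.

Order statistics are $1$-Lipschitz in the maximum norm, and only two items were removed. Hence, for every pair and every $q\ge1$, the block $B_q$ lies in the deterministic interval
$$I_q=\{j:\ \sigma_{\max J_q+2}-6b\le\sigma_j\le\sigma_{\min J_q}+6b\}.$$
Let $\omega_{iq}=M_{i,\max I_q}-M_{i,\min I_q}$ be the oscillation of row $i$ on $I_q$. Column $j$ sums to $N-\sigma_j$, so
$$\sum_{i,q}\omega_{iq}\le\sum_{q=1}^K(\sigma_{\min J_q}-\sigma_{\max J_q+2}+12b)\le14N.\tag{12}$$
Here we used $Kb\le N$ and the fact that each gap $\sigma_j-\sigma_{j+1}$ is counted at most twice.

Fix $i$ and let $\Delta=|M_i-M_{\pi(i)}|$ entrywise. If $\pi(i)>i$, some item $i'\ge\pi(i)$ is placed before $i$. There is then no arc $i\to i'$, and $\Delta\le M_i-M_{i'}$. For the blocks of this pair,
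$$\sum_{j\in B_q}\Delta_j\le6\sqrt{|B_q|\log N},\qquad0\le q\le K.$$
The case $\pi(i)<i$ is symmetric. On each block, the maximum of $\Delta$ is at most its mean plus its oscillation. Therefore
$$\|\Delta\|^2\le2+6\sqrt{2b\log N}\sum_{q=1}^K\Big(\frac1b\sum_{j\in B_q}\Delta_j+\omega_{iq}+\omega_{\pi(i)q}\Big).$$
The first terms in the parentheses sum to at most $6$, by the bound for $B_0$. Summing over $i$ and using (7) and (12), we obtain
$$\|M-M^\pi\|^2\le CN\sqrt{b\log N}\le CN^{5/4}\log^{3/4}N.$$
The same bound holds in expectation, since the left side is at most $N^2$.

*Error of the fit.* Reordering $M^\pi$ by $\pi$ gives a sorted matrix. By Lemma 1 with $u=1$, some candidate $A$ has $\|A-M^\pi\|^2\le C_1N$. The unclipped fit $\widehat A$ satisfies
$$\|\widehat A-M\|^2\le\|A-M\|^2+2\langle W,\widehat A-A\rangle.$$
The difference $\widehat A-A$ lies in one of $N!\,e^{CN}$ fixed subspaces of dimension at most $CN$. Let $\xi$ be the largest norm of the projection of $W$ onto one of them. Applying (6) on $1/2$-nets of their unit spheres gives $\mathbb E\xi^2\le CN\log N$. Since $\langle W,\widehat A-A\rangle\le\xi(\|\widehat A-M\|+\|A-M\|)$, we get $\|\widehat A-M\|^2\le C(\|A-M\|^2+\xi^2)$. Take expectations, and note that clipping does not increase the error. ∎

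### 4.5 Proof of Theorem 3

Proposition 1 supplies the term $\rho_m$. Suppose the bound with $\min\{m^2,n\}$ fails. Since the classes are nested, along a subsequence there are $m\le\lceil\sqrt n\rceil$ and $\varepsilon\to0$ for which the risk on $\mathbb C_m$ is at most $\varepsilon m^2$. By Proposition 1, $\varepsilon m^2\to\infty$. Set $\kappa=\lceil\varepsilon^{1/4}m\rceil$. Then $\kappa\le m$, $\kappa\to\infty$ and $\kappa=o(\sqrt n)$, and the risk on $\mathbb C_m$ is $o(\kappa^2)$.

Given a graph, split its vertices into fixed halves $I,J$. For $i\in I$ and $j\in J$, let $Y_{ij}$ be the edge indicator. Use independent fair coins for comparisons within each half. Without a planted clique, $Y$ is drawn from the all-half matrix $M^0\in\mathbb C_m$.

Given a planted clique $K$, it is drawn from the matrix $M^K$ that equals $1$ on $(K\cap I)\times(K\cap J)$, equals $0$ on the transposed block, and equals $1/2$ elsewhere. Ranking $K\cap I$ first and $K\cap J$ last shows that $M^K\in\mathbb C_m$. With probability tending to one,
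$$\|M^K-M^0\|^2=\tfrac12|K\cap I|\,|K\cap J|\ge\kappa^2/9.$$
Declare a clique when $\|\widehat M-M^0\|>\kappa/6$. By Markov's inequality, both error probabilities tend to zero, contradicting the conjecture.

For the index, take $m=\lceil\sqrt n\rceil$. The risk on $\mathbb C_m$ is at least a constant times $n$, and its oracle risk is at most $C\sqrt n\log n$. ∎

### 4.6 Proof of Theorem 4

The proof of Theorem 2 applies to the enlarged list, which covers $t<24$. Put $\gamma=\sqrt{n\log t/t}$. Throughout the stated range, $\gamma\ge cn^{1/4}\log^2n$. For $m>n^{3/4}$, the ratio of (4) to $\rho_m$ is therefore at most $Cn^{1/4}\log n\le C\gamma/\log n$.

It remains to bound the risk by $Cm\gamma$ when $t\ge24$ and $m\le n^{3/4}$. Keep the notation of Section 4.4, and set $p=\max\{\lceil n/t\rceil,10m\}$. Then $5t\le p\le n/8$.

**Lemma 6.** *Condition on a coloring satisfying (E1). There are nonrandom seeds whose $p$-shortlists $V\subseteq U$ and $H\subseteq G$ satisfy*
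$$\mathbb E\sum_{i\in U\setminus V}\|D_i\|_G^2+\mathbb E\sum_{j\in G\setminus H}\|D_j\|_U^2\le Cm\gamma.$$

For these shortlists,
$$\sum_{i\in R}\|D_i\|_G^2\le\sum_{i\in U\setminus V}\|D_i\|_G^2+\sum_{i\in R\cap V}\|D_i\|_H^2+\sum_{i\in R\cap\Sigma}\|D_i\|_{G\setminus H}^2.\tag{13}$$
Lemma 6 controls the first sum. We bound the other two on $\mathcal E$.

The set $V\cap R$ contains at least $2p-10m\ge p$ tied items. Arguing as in Case 1 of Section 4.4, with the triple $(V,H,p)$, bounds the second sum by
$$Cm\log n+C\rho_p\log(1+m^2/\rho_p).$$
If $p=\lceil n/t\rceil$, then $\rho_p\le C\gamma^2$, and (9) bounds this by $Cm\gamma$. If $p=10m$, it is at most $Cm\log^2n\le Cm\gamma$.

For the third sum, use the identity $D_{ij}=\beta_i+\beta_j-D_{ji}$. Since $U$ contains at least $m$ tied items, $m\beta_j^2\le\|D_j\|_U^2$. By Lemma 4(b), the third sum is at most
$$3n\sum_{i\in R\cap\Sigma}\beta_i^2+3\sum_{j\in G\setminus H}\big(m\beta_j^2+\|D_j\|_U^2\big)\le Cm\log n+6\sum_{j\in G\setminus H}\|D_j\|_U^2.$$
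Combining (10), (13) and Lemma 6 gives $\mathbb E[\Gamma\mathbf 1_{\mathcal E}]\le Cm\gamma$. Since also $r(100m)\le Cm\gamma$, the bound (8) finishes the proof. ∎

#### 4.6.1 Proof of Lemma 6

We treat $U$. The argument for $G$ is the same, since both sets have at least $n/4$ items. Let $d_i$ and $x_o$ be the restrictions of $D_i$ and $M_o$ to $G$.

Call $i\in U$ *moderate* if $\|d_i\|_1\le2\eta$. Under (E2), any other item has a count above all tied counts or below all of them. Since $m\le p$, it belongs to every $p$-shortlist.

Take $A^+$ to be the $t$ best moderate items and $A^-$ the $t$ worst. Define $v$ by (5), and let $\bar v=\mathbb Ev$. There are more than $2t$ tied items in $U$, all moderate. Consequently $\bar v\ge|d_i|$ entrywise for every moderate item outside the seeds. Also $0\le\bar v\le1$, so
$$\|\bar v\|^2\le\|\bar v\|_1\le4\eta\le n/t.$$
Under (E3), $\|v-\bar v\|^2\le(2/t)\|W_{U\times G}\|_{\rm op}^2\le200n/t$. Together with Hoeffding's inequality, this shows that with probability at least $1-2n^{-3}$,
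$$\|v\|\le\sigma:=16\sqrt{n/t},\qquad|\langle d_i,v-\bar v\rangle|\le\|d_i\|\sqrt{\log n}\quad\text{for all }i\in U.\tag{14}$$

Condition on seed rows $y_i$ for which (14) holds. For items outside the seeds, the variables $\zeta_i=\langle w_i,v\rangle$ are independent. With $\theta=\sigma\sqrt{\log t}=16\gamma$, they satisfy $\mathbb E|\zeta_i|\le\sigma$ and $\mathbb P(|\zeta_i|>\theta)\le2t^{-2}$. Since $t\ge24$, Chernoff's bound shows that at most $n/(2t)$ of them exceed $\theta$ in absolute value, except with probability $2^{-n/(2t)}$.

On that event, at most $m+2t+p/2\le p$ items satisfy $|\langle y_i-x_o,v\rangle|>\theta$, so all such items belong to $V$. Every moderate $i\notin V$ therefore satisfies
$$\theta+|\zeta_i|\ge|\langle d_i,v\rangle|\ge\|d_i\|^2-\|d_i\|\sqrt{\log n}\ge\tfrac12\|d_i\|^2-\tfrac12\log n.$$
The middle inequality uses (14), the constant sign of $d_i$, and $\bar v\ge|d_i|$.

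Only items in $\Sigma$ have $d_i\ne0$. Summing over them and taking expectations gives at most $m(2\theta+2\sigma+\log n)\le Cm\gamma$. The exceptional events, including the failure of (E2), have total probability $O(n^{-3})$ and contribute $O(n^{-1})$. ∎

## 5 Conclusions

Adapting to indifference sets costs only a constant factor when computation is unrestricted. Under the planted clique conjecture, it costs a factor of exact order $\sqrt n/\log n$ in polynomial time, and this largest cost is confined to $m$ of order $\sqrt n$.

Three questions remain. For $\sqrt n\ll m\le n^{4/5}$, our upper and lower bounds on the risk differ by the factor $\log(m^2/n)$. For larger $m$, Theorem 2(a) reduces the problem, up to a logarithm, to efficient worst-case SST estimation, whose optimal rate we do not determine. Finally, we have not proved a lower bound matching Theorem 4 for growing $t$.
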